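# The Exact Power of Spectral Methods for Sparse Planted Bisection, and Their Gap to Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare belief propagation with a whole class of spectral methods on the planted bisection model with constant average degree, everywhere above the detection threshold. A method in the class may use outlier eigenvectors of any bounded symmetric matrix whose entries are computed from neighborhoods of bounded radius. We first determine the best overlap of such methods exactly, in terms of the effective conductance of a Galton–Watson tree. We then show that all of them fall short of the accuracy of belief propagation, even when followed by a fixed number of rounds of message passing with thresholds. The gap does not depend on the matrices or on the weights of the rounds. Without such rounds, at large degree and signal strength, every spectral method makes at least √e − o(1) times as many errors as belief propagation.

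## 1 Introduction

This paper asks how much of belief propagation can be replaced by an eigenvector computation.

Yamamoto and Watanabe [19] observed that a simplified belief propagation for the planted bisection model is the power method as long as its thresholds are inactive. At logarithmic degree and above, they proved that a second, thresholded phase turns the eigenvector into the exact solution. They proposed to view belief propagation as an algorithm of spectral type.

Later work has supported this view. At logarithmic degree the second phase is not even needed, since the signs of an adjacency eigenvector reach the exact recovery threshold [1]. At constant degree, linearizing belief propagation gives the non-backtracking matrix [12] and the Bethe Hessian [18], and both reach the detection threshold [3, 7].

At constant degree, however, only a fraction of the labels can be recovered, and the size of that fraction matters. Belief propagation from a suitable start attains the optimum [15, 20]. Hopkins, Hua, Mohanty, Rajaraman and Steurer [9] showed that the non-backtracking eigenvector is such a start, provided that the number of subsequent rounds is large. The known eigenvectors alone are less accurate in experiments, and better matrices continue to be proposed [5]. It is therefore natural to ask what the best matrix achieves, and whether it makes the nonlinear rounds unnecessary. The negative results that we know of concern specific matrices in denser regimes [6, 21].

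Here we answer both questions. We find the optimal overlap over all local matrices, and we prove that no choice of matrices lets a bounded number of thresholded rounds approach the optimal accuracy. Both answers come from one description: the informative parts of outlier eigenvectors are, up to approximation, exactly the linear functions of infinitely distant labels on the limiting tree.

For two particular matrices, such a linear description of the eigenvectors was obtained recently in [9] and [7]. Linear estimators on trees and their relation to conductance are due to Evans, Kenyon, Peres and Schulman [8], following Kesten and Stigum [10]. Our construction of optimal matrices starts from the trimmed Bethe Hessian of Mohanty, Raghavendra and Wu [14].

**Problem and Average-Case Scenario**

Let V be a set of N = 2n vertices, and let σ ∈ {±1}^V be a planted bisection. The graph G joins each pair independently, with probability p = d(1+θ)/N within a class and r = d(1−θ)/N across the classes. The constants d and θ ∈ (0,1) are fixed, and we assume the detectability condition

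$$\lambda := d\theta^2>1 .$$

The task is to estimate σ, up to sign, from G. We put ⟨x,y⟩_N = N⁻¹Σ_v x_v y_v and write ‖x‖_N for the corresponding norm. The ball of radius j around v is B_j(v). An event holds **whp** if its probability tends to one as N → ∞.

Locally, (G,σ) looks like a Galton–Watson tree T with root o and Poisson(d) offspring. The label σ_o is uniform, and each child copies the label of its parent with probability (1+θ)/2. We write |v| for the depth of v, S_j for the set of vertices of depth j, T_v for the subtree below v, and E_T for expectation given the unlabeled tree.

Belief propagation on T computes β = lim_j E_T[σ_o | σ_{S_j}]. Put

$$\alpha_{\rm BP}=\tfrac12\,(1+\mathrm E|\beta|),\qquad q_{\rm BP}=\mathrm E\beta^2 .$$

The number α_BP is the optimal accuracy of [15, 20, 9]. Those papers use independent uniform labels. Our three theorems hold for that model too, by conditioning on the labels.

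## 2 Algorithms and Our Results

A *local matrix* is a rule that assigns a matrix M to every locally finite graph, subject to two conditions.

- For some constant R, the entry M_{uv} vanishes unless v ∈ B_R(u), and it depends only on the isomorphism class of (B_R(u), u, v).
- The absolute row and column sums are bounded by a constant.

Local matrices form an algebra 𝒜 that is closed under transposition.

A *spectral method* consists of a matrix M = M₀ + cJ/N, an open set I ⊂ ℝ, and a compact set I₀ ⊂ I. Here M₀ ∈ 𝒜 is symmetric and J is the all-one matrix. We require that, for some constant κ, **whp** M(G) has at most κ eigenvalues in I. An *outlier vector* is any ψ with ‖ψ‖_N ≤ 1 in the span of the eigenvectors whose eigenvalues lie in I₀.

The matrices allowed include the centered adjacency matrix of [4, 19] and the Bethe Hessian, after the usual removal of edges at vertices of high degree. They also include all symmetric local reweightings of these, and polynomials in such local matrices.

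Figure 1 shows the algorithms that we study. They generalize the two-phase form analyzed in [19].

```
procedure two-phase(G);                     (width m, depth k)
begin
  Phase 1: choose outlier vectors ψ¹,…,ψᵐ of any spectral methods;
           y_v ← (ψ¹_v,…,ψᵐ_v) for each v;
  Phase 2: b_v ← clip( W⁰_vv y_v + τ⁰_v + c⁰ ) for each v;
           for j = 1,…,k do, for each v in parallel,
             b_v ← clip( Σ_{w∈B_1(v)} Wʲ_vw b_w + τʲ_v + cʲ );
  label v by +1 with probability (1 + b_v(1))/2, and by −1 otherwise;
end-procedure
```

Figure 1: A spectral phase followed by k thresholded rounds

The function clip truncates each coordinate to [−1,1]. The weights Wʲ_{vw} ∈ ℝ^{m×m} and offsets τʲ_v ∈ ℝ^m are arbitrary bounded functions of a neighborhood of v of any fixed radius. The shifts cʲ lie in a fixed bounded set and may depend on the whole graph, so they cover the messages from non-neighbors in [19]. The *accuracy* of the algorithm is (1 + |⟨b(1),σ⟩_N|)/2.

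To state the results, define

$$\Gamma(x)=\frac{\theta^2x}{1+(1-\theta^2)x},\qquad C_v=\sum_{w\text{ child of }v}\Gamma(C_w). \tag{1}$$

Run this recursion from the value ∞ at depth j. The value at the root decreases as j → ∞, to a limit C called the *effective conductance* of T. Put

$$q=\mathrm E\,\frac{C}{1+C}.$$

**Theorem 2.1.** *The best squared overlap of a spectral method is q. More precisely:*

1. *For every spectral method and every ε > 0, **whp** all outlier vectors satisfy ⟨ψ,σ⟩²_N ≤ q + ε.*
2. *For every ε > 0 there is a symmetric local matrix such that **whp** its top eigenvalue is simple and separated from the others by a constant, and its normalized top eigenvector satisfies ⟨ψ,σ⟩²_N ≥ q − ε.*
3. *q < q_BP.*

**Theorem 2.2.** *For all m ≥ 1 and k ≥ 0 there is γ = γ(d,θ,m,k) > 0 such that every algorithm* `two-phase` *of width m and depth k has accuracy at most α_BP − γ + o(1) **whp**.*

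The constant γ given by the proof is very small, but the true gap need not be. Let α₀ be the supremum of the limiting (lim sup) expected accuracy over algorithms of depth 0 and any width. Let Φ be the standard normal distribution function.

**Theorem 2.3.** *For fixed λ > 1 we have lim sup_{d→∞} α₀ ≤ Φ(√(λ−1)). Moreover,*

$$\liminf_{\lambda\to\infty}\ \liminf_{d\to\infty}\ \frac{1-\alpha_0}{1-\alpha_{\rm BP}}\ \ge\ \sqrt e .$$

**Remark 2.1.** The weights may be arbitrarily large, so clip can approximate a sign function as closely as desired. They may not grow with N. Thus Theorems 2.2 and 2.3 do not cover rules that read the signs of entries of size o(1).

**Remark 2.2.** The first part of Theorem 2.1 extends to non-symmetric matrices, to radii of order log N, and to spans of o(N) eigenvectors. See the Appendix.

## 3 The analysis of the algorithms

We begin with notation and state four lemmas, from which we derive the theorems. The lemmas are proved in Sections 3.1–3.3.

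**Functions on the tree.** Let ℋ be the real Hilbert space of square-integrable, isomorphism-invariant functions of the labeled rooted tree. For φ ∈ ℋ, let φ_v be its value when the root is moved to v. Let ℋ₀ ⊂ ℋ consist of the functions of T alone. A function is *odd* or *even* according to its behavior under σ ↦ −σ.

A *local function* g is a bounded function of a labeled ball of fixed radius. It defines a vector g(G) ∈ ℝ^V. Local functions are dense in ℋ. We use two standard facts.

- *Law of large numbers* (see [3, 9]). For local g, N⁻¹Σ_v g_v(G) → E g in probability.
- *Mass transport* [2]. For invariant u that is nonnegative or absolutely integrable, E Σ_v u(T,σ,o,v) = E Σ_v u(T,σ,v,o). In particular, a property that holds a.s. at the root holds a.s. at every vertex.

By mass transport and the Schur test, each M ∈ 𝒜 acts boundedly on ℋ by (Mφ)_o = Σ_v M_{ov}φ_v, with adjoint Mᵀ. We let J/N act by φ ↦ Eφ.

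A sequence of random vectors x ∈ ℝ^V *realizes* φ ∈ ℋ if, for every ε > 0, some local g satisfies both ‖φ−g‖ ≤ ε and ‖x−g(G)‖_N ≤ ε **whp**. By a diagonal argument, every φ has a realization of the form g_N(G) with g_N local, and we always choose one of this form. Inner products of realizations converge in probability to inner products in ℋ. If M is symmetric and f is continuous, polynomial approximation shows that f(M(G))x realizes f(M)φ.

**Linear beliefs.** For fixed T, define a subspace of the square-integrable functions of the labels by

$$\mathcal L(T)=\bigcap_j\ \overline{\operatorname{span}}\{\sigma_v:|v|\ge j\}.$$

It does not depend on the choice of root. Let ℒ consist of the φ ∈ ℋ that lie in ℒ(T) for almost every T. We call these *linear beliefs*.

By the Markov property and martingale convergence, X ∈ ℒ(T) if and only if, for every j, E_T[X | σ_{B_j(o)}] has the form Σ_{v∈S_j} a_vσ_v. In that case

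$$a_v=\theta\sum_{w\text{ child of }v}a_w,\qquad X=a_o\sigma_o+\sum_{v\ne o}a_v\eta_v, \tag{2}$$

where η_v = σ_v − θσ_{parent(v)}. In breadth-first order, the η_v are martingale differences with conditional variance 1−θ². Splitting (2) over subtrees gives ℒ(T) = Σ_{w∈S_j} ℒ(T_w).

For a closed space 𝒮 of odd functions of the labels, put

$$\operatorname{cond}(\mathcal S)=\sup_{X\in\mathcal S}\frac{(\mathrm E_TX\sigma_o)^2}{\operatorname{Var}_T(X\mid\sigma_o)},\qquad\text{with }0/0=0.$$

The projection of σ_o on 𝒮 has squared norm cond(𝒮)/(1+cond(𝒮)).

Suppose that 𝒮 = Σ_w 𝒮_w, where w ranges over the children of o and 𝒮_w depends only on the labels of T_w. Elements X_w ∈ 𝒮_w are independent given σ_o. If E_T X_wσ_w = μ, then E_T X_wσ_o = θμ and Var_T(X_w|σ_o) = Var_T(X_w|σ_w) + (1−θ²)μ². Optimizing by Cauchy–Schwarz gives

$$\operatorname{cond}(\mathcal S)=\sum_w\Gamma(\operatorname{cond}(\mathcal S_w)). \tag{3}$$

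Let ξ^{(j)} be the projection of σ_o on span{σ_v : v ∈ S_j}. By the Markov property, it is also the projection on the closed span of {σ_v : |v| ≥ j}. Hence ξ^{(j)} converges to the projection ξ of σ_o on ℒ(T), and (3) gives

$$\operatorname{cond}(\mathcal L(T))=C,\qquad \mathrm E_T(\sigma_o-\xi)^2=\frac1{1+C},\qquad \|\xi\|^2=\langle\xi,\sigma_o\rangle=q. \tag{4}$$

Put t₀ = 1/(dθ). The martingale t₀^j Σ_{v∈S_j}σ_v has increments of variance λ^{−j}. It therefore converges in ℋ to some Z ∈ ℒ, with E[Z|σ_o] = σ_o and ‖Z‖² = λ/(λ−1) [10]. In particular, q ≥ 1 − 1/λ.

**Lemma 3.1.** *For every spectral method there are finitely many orthonormal φ^i ∈ ℋ₀ ⊕ ℒ, with realizations x^i, such that*

$$\sup_\psi\ \frac1N\sum_v\Big|\psi_v-\sum_i\langle\psi,x^i\rangle_N\,x^i_v\Big|\ \longrightarrow\ 0$$

*in probability, where ψ ranges over the outlier vectors.*

**Lemma 3.2.** *There is γ = γ(d,θ,m,k) > 0 with the following property. If Phase 2 is run on T, with constant shifts, from any y ∈ (ℋ₀ ⊕ ℒ)^m, then (1+|E σ_o b_o(1)|)/2 ≤ α_BP − γ.*

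**Lemma 3.3.** *In the setting of Lemma 3.2 with k = 0, the same quantity is at most Φ(√(λ−1)) + o(1) as d → ∞ with λ fixed, uniformly in all other choices.*

**Lemma 3.4.** *Let x realize a unit vector φ ∈ ℒ, and let ε > 0. Then some symmetric M ∈ 𝒜 satisfies ‖M(G) − xxᵀ/N‖_op ≤ ε **whp**.*

*Proof of Theorem 2.1.* By Lemma 3.1, ⟨ψ,σ⟩_N = ⟨φ,σ_o⟩ + o(1) for some φ ∈ ℋ₀ ⊕ ℒ of norm at most 1+o(1). Since σ_o is orthogonal to ℋ₀, we have ⟨φ,σ_o⟩ = ⟨φ,ξ⟩, and (4) gives the first part. Lemma 3.4 with φ = ξ/√q gives the second.

For the third part, note that for every j, ξ is a function of T and the labels of depth at least j. Hence ⟨β,ξ⟩ = ⟨σ_o,ξ⟩, and so q_BP − q = ‖β−ξ‖². If this were zero, then E σ_o clip(Lξ) → E|β| as L → ∞, contradicting Lemma 3.2. □

*Proof of Theorem 2.2.* Consider the vertices v with |B_{2k}(v)| ≤ Δ. At these vertices, b_v is a Lipschitz function of the shifts and of (y_w)_{w∈B_k(v)}, and each w is used by at most Δ of them. The other vertices form a small fraction when Δ is large. Thus the average of σ_v b_v(1), on G or on T, changes little when the shifts change little and y changes little in mean absolute value.

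By Lemma 3.1, we may therefore replace each outlier vector by a combination, with bounded coefficients, of fixed local approximations to the φ^i. Apply the law of large numbers on a finite net of coefficients and shifts. It shows that **whp** the accuracy is at most o(1) plus the supremum of the tree quantity in Lemma 3.2. □

*Proof of Theorem 2.3.* The same argument with Lemma 3.3 gives the first assertion.

For the second, let λ > 2. By (4), sgn ξ has correlation at least 1 − 2(1−q) ≥ 1 − 2/λ with σ_o. Suppose that an odd estimator with values in {0,±1} has correlation at least a constant ρ > 0. Sum its values over the subtrees of the children of o. Given σ_o = 1, this is a compound Poisson variable with mean at least dθρ and variance between ρd and d. By the central limit theorem, its sign has correlation at least 2Φ(ρ√λ) − 1 − o(1) as d → ∞.

Apply this step twice. The resulting estimator depends only on T and on arbitrarily deep labels, so it is no better than sgn β. Hence

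$$\limsup_{d\to\infty}\,(1-\alpha_{\rm BP})\le\Phi(-\rho_1\sqrt\lambda),\qquad \rho_1=1-2\Phi\big(-(1-2/\lambda)\sqrt\lambda\big).$$

As λ → ∞ we have λ(1−ρ₁) → 0, so Φ(−√(λ−1))/Φ(−ρ₁√λ) → √e. □

### 3.1 Spectral arguments

We prove Lemma 3.1. Let f: ℝ → [0,1] be continuous with compact support in I. We write F = f(M(G)) for the matrix and f(M) for the operator on ℋ.

**Claim 1.** *The operator f(M) has rank at most κ, and its range lies in ℋ₀ ⊕ ℒ.*

*Proof.* **Whp** F has rank at most κ. For local functions g_i and g'_j, each determinant det(⟨g_i, f(M)g'_j⟩) of order κ+1 is the limit of the corresponding determinant for F, and so vanishes. This proves the rank bound.

Let Π_j be the orthogonal projection of ℋ that, for each T, projects on the functions of σ_{B_j(o)} that are orthogonal to 1 and to every σ_v with v ∈ S_j. Then ℋ₀ ⊕ ℒ is the common kernel of the Π_j. Since f(M) is self-adjoint, it suffices to show f(M)Π_j = 0.

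The functions h = 1{|B_{2j}(o)| ≤ Δ}·Π_j g, with g local and Δ finite, are bounded and are dense in the range of Π_j. Because a label takes only two values, orthogonality to 1 and σ_v means that

$$\mathrm E_T[h_o\mid\sigma_v]=0\qquad(v\in S_j).$$

Suppose that dist(u,w) > 2j, and let v be the vertex at distance j from u on the path to w. Given σ_v, the variables h_u and h_w are independent. Hence E_T h_u h_w = 0.

Let π be a polynomial. The term J/N annihilates functions with E_T = 0, and M₀ preserves this class. Therefore

$$\|\pi(M)h\|^2=\mathrm E\Big(\sum_v\pi(M_0)_{ov}h_v\Big)^2\le\Delta\|h\|_\infty^2\ \mathrm E\sum_v\pi(M_0)_{ov}^2 .$$

The last expectation is the limit of N⁻¹ tr π(M(G))², by the law of large numbers and because M − M₀ has rank at most one. **Whp** f vanishes at all but κ eigenvalues of M(G). So this limit is at most sup|π−f|², the supremum being over a fixed interval that contains the spectra. Letting π → f gives f(M)h = 0. □

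It remains to show that M(G) has no further outlier vectors that are spread over the graph but invisible in ℋ. We use stability under noise. Let G^ε be obtained from G by resampling each pair independently with probability ε. For a random matrix K, we regard K_{uv} as a random variable in which u and v are also uniformly random.

**Claim 2.** *Let K = K(G) be a sequence of matrices with the following properties.*

- (a) *K is equivariant under label-preserving permutations of V, and N⁻²ΣK²_{uv} is bounded by a constant.*
- (b) *lim_{ε→0} lim sup_N E|K_{uv}(G) − K_{uv}(G^ε)| = 0.*
- (c) *N⁻² g(G)ᵀK g'(G) → 0 in probability, for all local g and g'.*

*Then E|K_{uv}| → 0.*

*Proof.* Suppose not. Pass to a subsequence along which K_{uv} converges in law to a nonzero square-integrable variable. Truncate the entries at ±L_N, where L_N → ∞ so slowly that the second moments converge to that of the limit. This changes N⁻²Σ|K_{uv}| by O(1/L_N) and preserves (a)–(c). We may thus assume that K²_{uv} is uniformly integrable and that E K²_{uv} ≥ δ > 0. Then (b) also holds in mean square.

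Let G₀ keep each edge of G independently with probability ρ = 1/(2d), and put K̄ = E[K | G₀]. We show that E K̄²_{uv} both stays away from zero and tends to zero.

*Lower bound.* Expand the entries of K in the orthonormal product basis of the edge indicators [16]. Let w_j be the average squared weight at degree j. Then

$$\mathrm E\big(K_{uv}(G)-K_{uv}(G^\varepsilon)\big)^2=2\sum_j\big(1-(1-\varepsilon)^j\big)w_j .$$

So for some fixed ε and all large N we have Σ_{j≤1/ε} w_j ≥ δ/2.

For a pair with edge probability p_e, the squared correlation between its indicators in G and G₀ is ρ(1−p_e)/(1−ρp_e) ≥ ρ/2. Conditioning on G₀ maps each basis function to the corresponding basis function of G₀, multiplied by the product of these correlations. Hence E K̄²_{uv} ≥ (ρ/2)^{1/ε} δ/2.

*Upper bound.* The *type* of a vertex is the isomorphism class of its labeled rooted component in G₀. Let V_s be the set of vertices of type s. For each finite tree type s, |V_s|/N converges in probability to a positive constant. These constants sum to one, since G₀ is subcritical.

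Fix two such types s and s'. Given G, the indicator of u ∈ V_s depends only on the choices made within a bounded distance of u, and its mean is a local function. By (c), the conditional mean of

$$N^{-2}\sum_{u\in V_s,\ v\in V_{s'}}K_{uv} \tag{5}$$

tends to zero. Its conditional variance involves only those quadruples of vertices in which two are at bounded distance. These form a fraction o(1) of all quadruples, so the variance tends to zero by (a) and Cauchy–Schwarz. Thus (5) tends to zero in probability and, being bounded, in L¹. The same then holds with K̄ in place of K.

Only O(N) pairs in V_s × V_{s'} lie in a common component, and their contribution is negligible. The label-preserving automorphisms of G₀ act transitively on the remaining pairs. By (a), K̄ is constant on those pairs, and so this constant tends to zero in probability.

It follows that K̄_{uv} → 0 in probability. Conditional expectation preserves the uniform integrability of the squares, so E K̄²_{uv} → 0. □

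Now we finish the proof of Lemma 3.1. Choose f equal to 1 on I₀. Let φ^i be orthonormal eigenvectors of f(M) that span its range, with eigenvalues f_i and realizations x^i. By Claim 1 they lie in ℋ₀ ⊕ ℒ. Put

$$K=NF-\sum_if_i\,x^i(x^i)^{\mathsf T},$$

except that K = 0 on the event, of probability o(1), that rank F > κ or some ‖x^i‖_N > 2. Properties (a) and (c) are immediate.

For (b), note that a ball of fixed radius differs between G and G^ε with probability O(ε). Approximating x^i by a local function, we see that the terms x^i(x^i)ᵀ satisfy (b).

For the term NF, write M' = M(G^ε) and F' = f(M'), and let ζ be the fraction of rows in which M(G) and M' differ. Then Eζ = O(ε). For a polynomial π, the difference π(M) − π(M') is a combination of terms M'^i(M−M')M^j, and M is bounded on ℓ^∞. So every w ∈ [−1,1]^V satisfies

$$\|(F-F')w\|_N\le 2\sup|f-\pi|+O_\pi(\sqrt\zeta)=:\zeta'.$$

Let W be the matrix of signs of the entries of F − F'. Outside the exceptional events, (F−F')W has rank at most 2κ, and so

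$$\frac1N\sum_{u,v}|F_{uv}-F'_{uv}|=\frac1N\operatorname{tr}\big((F-F')W\big)\le\frac{\sqrt{2\kappa}}N\,\|(F-F')W\|_{\rm F}\le\sqrt{2\kappa}\,\zeta' .$$

Letting ε → 0 and then π → f proves (b). Claim 2 now gives N⁻²Σ|K_{uv}| → 0 in probability.

Let Qy = y − Σ_i⟨y,x^i⟩_N x^i. For an outlier vector ψ, put w = Q sgn(Qψ). Since ψψᵀ/N ⪯ F,

$$\Big(\frac1N\sum_v|(Q\psi)_v|\Big)^2=\langle w,\psi\rangle_N^2\le\langle w,Fw\rangle_N=N^{-2}w^{\mathsf T}Kw+\sum_if_i\langle w,x^i\rangle_N^2 .$$

The last sum tends to zero because the x^i are asymptotically orthonormal. For the other term, K/N has bounded operator norm. For each ε, **whp** w is within ε in ‖·‖_N of a vector whose entries are bounded by a constant depending on ε. So this term tends to zero as well. All the estimates are uniform in ψ, and the lemma follows. □

### 3.2 Counting arguments

We prove Lemma 3.2. We build a finite tree on which the Bayes decision can be made to return any one of s data bits, and show by counting that Phase 2 cannot do the same. This is the index function argument of one-way communication complexity [11].

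Let U be uniform on [−1,1]. We may take the output at o to be +1 exactly when b_o(1) > U. Changing the signs of the last round if necessary, it suffices to bound Eσ_o b_o(1) from above.

**Claim 3.** *There is Λ = Λ(m,k) with the following property. Suppose that B_k(o) is a path with endpoint o and k+1 vertices. For fixed T and U, the output at o is determined by the signs of at most Λ affine functions of (y_v)_{v∈B_k(o)} ∈ ℝ^{m(k+1)}.*

*Proof.* At most u = m(k+1)² scalar clip operations affect the output. Each is in one of three regimes: low, linear or high. For each of the 3^u assignments of regimes, the inputs of these operations and b_o(1) are affine in y. Compare each input with ±1, and b_o(1) with U. These 3^u(2u+1) comparisons determine the true regimes round by round, and then the output. □

Any ℓ affine functions on ℝ^j have at most (2ℓ+1)^j sign patterns, zeros included. Choose an odd s with

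$$(2s\Lambda+1)^{m(k+1)}<2^s. \tag{6}$$

Let T* be the following tree. A path of length k+1 leads from o to a hub, which has s children. Each child has one *data* leaf and 2L *control* leaves. Let z^i be the control pattern that is balanced at child i, all +1 at half of the other children, and all −1 at the remaining children.

Given the leaf labels, half the log-likelihood ratio at a vertex is the sum of artanh(θ tanh h) over the corresponding values h at its children. With data ω ∈ {±1}^s and control z^i, child i contributes ω_i artanh(θ²) to the hub. As L → ∞, the other contributions tend to ±artanh θ and cancel. Fix L so large that, for all ω and i, the posterior mean of σ_o given (ω,z^i) is nonzero and has sign ω_i.

Let β* be the correlation with σ_o of the Bayes decision on T*. All leaf patterns have positive probability. So there is γ₀ > 0 such that any ±1-valued function of the leaf labels that differs from ω_i at some (ω,z^i) has correlation at most β* − γ₀.

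Let 𝓔 be the event that B_{k+3}(o) is isomorphic to T* and that

$$1+C_\ell\ \ge\ 4s(2L+1)/\gamma_0\qquad\text{for every leaf }\ell\text{ of }T^*.$$

Since q > 0, the recursion (1) shows that C is unbounded. Hence Pr(𝓔) > 0.

Fix T in 𝓔. Every coordinate of y = (y_v)_{v∈B_k(o)} is a constant plus an element of ℒ(T) = Σ_ℓ ℒ(T_ℓ). Therefore

$$y=y^0+\sum_\ell\sigma_\ell\,Y_\ell ,$$

where y⁰ is constant and Y_ℓ is a function of the products σ_vσ_w over the edges of T_ℓ. These products are independent of the labels on T*.

Condition on U and on all the Y_ℓ. The output is then a function of the leaf labels. By Claim 3, its s values at (ω,z¹),…,(ω,z^s) are determined by the signs of sΛ affine functions of the single point Σ_i ω_i Y_{ℓ_i}, where ℓ_i are the data leaves. By (6), these s values cannot equal ω for all 2^s choices of ω. Thus

$$\mathrm E_T\,\sigma_ob_o(1)\le\beta^*-\gamma_0 .$$

On the other hand, estimate each σ_ℓ by the sign of the belief ξ of the subtree T_ℓ, and feed these estimates to the Bayes decision of T*. By (4), each estimate is wrong with probability at most 1/(1+C_ℓ). This estimator uses only arbitrarily deep labels, so E_T|β| ≥ β* − γ₀/2.

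For T outside 𝓔, the belief b_o also depends only on arbitrarily deep labels, so E_T σ_o b_o(1) ≤ E_T|β|. Lemma 3.2 follows with γ = γ₀Pr(𝓔)/4. □

Next we prove Lemma 3.3. When k = 0, the output is sgn(X−τ), where X ∈ ℒ(T) and τ depends on T and U. We use the standard device of separating the largest terms of a threshold function from the rest.

Fix T and τ, and write X = Σ_i X_i over the children of o. Given σ_o, the X_i are independent. Order them so that their conditional variances satisfy v₁ ≥ v₂ ≥ …, padding with zeros. For θ ≤ 1/2, (2) and Azuma's inequality show that the fourth central moment of X_i is O(v_i²), with an absolute constant.

Put s = ⌊d^{1/4}⌋, X' = Σ_{i≤s}X_i and X'' = X − X'. The laws of X' given σ_o = ±1 are at total variation distance at most sθ = o(1). Given σ_o, let X'' have mean μσ_o and variance v. Since X'' ∈ ℒ(T), (4) gives μ² ≤ Cv. There are three cases.

*Case 1: v = 0.* Then X'' = 0, and the output has correlation o(1) with σ_o.

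*Case 2: v > v_s√s.* By the Berry–Esseen theorem, the conditional law of X'' is within O(s^{−1/4}) of a normal law in Kolmogorov distance. The correlation is then at most 2Φ(√C) − 1 + o(1).

*Case 3: 0 < v ≤ v_s√s.* By the Paley–Zygmund inequality, each X_i with i ≤ s avoids any given interval of length √v_s with probability bounded below. The Kolmogorov–Rogozin inequality [17] then says that, for ℓ ≥ 1, X' lies in a given interval of length ℓ√v_s with probability O(ℓ/√s). Take ℓ = s^{3/8}. By Markov's inequality, |X''| ≥ ℓ√v_s has probability at most (1+C)s^{−1/4}. So the output equals sgn(X'−τ) except with probability (1+C)·o(1), and its correlation is at most (1+C)·o(1).

Finally, Γ is bounded and concave, so EC ≤ dΓ(EC). This gives EC ≤ (λ−1)/(1−θ²). Averaging over T and using the concavity of x ↦ Φ(√x) proves the lemma. □

### 3.3 Matrices with a prescribed eigenvector

We prove Lemma 3.4. Let A and D be the adjacency and degree matrices, and let

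$$H(t)=\mathrm{Id}-tA+t^2(D-\mathrm{Id})$$

be the Bethe Hessian. We use two known facts about the non-backtracking matrix B of G.

- The Ihara–Bass formula: det(Id − tB) = (1−t²)^{|E(G)|−N} det H(t).
- By [3, Theorem 4], **whp** all but two eigenvalues of B, counted with multiplicity, have modulus at most √d + o(1).

As in [14], it follows that for fixed t ∈ (0, 1/√d), **whp** H(t) has at most two negative eigenvalues. Indeed H(0) = Id, so each negative eigenvalue accounts for a zero of det H in (0,t), counted with multiplicity.

For adjacent u and v in T, let Z_{u→v} be the limit Z computed in the component of u after deleting the edge uv. Then Z_u = Z_{u→v} + t₀Z_{v→u} and Z_o = t₀Σ_{w∼o}Z_{w→o}. Since t₀ < 1, these give

$$Z_{u\to v}=\frac{Z_u-t_0Z_v}{1-t_0^2},\qquad H(t_0)Z=0 . \tag{7}$$

**Claim 4.** *There are a symmetric H̃ ∈ 𝒜, a continuous f, and a unit vector χ ∈ ℒ with ⟨χ,Z⟩ ≠ 0, such that ‖f(H̃(G)) − xxᵀ/N‖_op → 0 in probability when x realizes χ.*

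*Proof.* Put ν = ‖Z‖² = λ/(λ−1), and let j be the degree of o. Then E[Z² | j] = t₀²(jν + j(j−1)θ²), which gives E[(j−1)Z²] = dν + 1. So ⟨Z,H(t)Z⟩ is a quadratic in t with constant term ν and leading coefficient dν+1. By (7), t₀ is a root. The other root is larger, because

$$t_0^2(d\nu+1)=\nu-1+t_0^2<\nu.$$

Fix t ∈ (t₀, 1/√d) with ⟨Z,H(t)Z⟩ < 0. Let H̃ be H(t) with the rows and columns of the vertices of degree above Δ set to zero. For large Δ we still have ⟨Z,H̃Z⟩ < 0. By interlacing, **whp** H̃(G) has at most two negative eigenvalues. By Claim 1, the negative spectral subspace of H̃ on ℋ has dimension at most two and lies in ℋ₀ ⊕ ℒ.

The operator H̃ preserves parity, and its off-diagonal entries are nonpositive. So its quadratic form is negative both at the odd function Z and at the even function |Z|. Hence the negative subspace is spanned by two unit eigenvectors: χ₀ ∈ ℋ₀ with eigenvalue μ₀, and χ ∈ ℒ with eigenvalue μ. Since ⟨Z,H̃Z⟩ < 0, we have ⟨χ,Z⟩ ≠ 0.

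We show that μ₀ < μ. Certainly μ₀ ≤ ⟨|χ|,H̃|χ|⟩ ≤ μ. Equality would force |χ| = ±χ₀, a function of T alone. Expand χ as in (2). Then

$$\mathrm E_T[\chi^2\mid\sigma_{B_j(o)}]=\Big(\sum_{v\in S_j}a_v\sigma_v\Big)^2+(1-\theta^2)\sum_{|v|>j}a_v^2$$

would not depend on the labels. So each level would carry at most one nonzero a_v. By (2), a nonzero coefficient would then grow by the factor 1/θ at every level, which contradicts square integrability.

Realizations of χ₀ and χ are approximate eigenvectors of H̃(G) for the distinct negative values μ₀ and μ. So the two negative eigenvalues of H̃(G) converge to these values, and the normalized eigenvector of the second is within o(1) of ±x. Take f with compact support in (μ₀,0) and f(μ) = 1. □

Let 𝒦 be the closure of 𝒜χ. The next two claims show that 𝒦 contains every linear belief.

**Claim 5.** *Z ∈ 𝒦.*

*Proof.* Since 𝒜 is closed under transposition, the projection on 𝒦 commutes with 𝒜. In particular, it commutes with H(t₀) restricted to the rows v with |B₂(v)| ≤ Δ, for every Δ. So the projection of Z is an odd solution of H(t₀)y = 0. It is nonzero because ⟨χ,Z⟩ ≠ 0. It therefore suffices to show that any two odd solutions in ℋ are proportional.

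For a solution y, put y_{w→v} = y_w − t₀y_v. The equation gives

$$(1-t_0^2)\,y_o=t_0\sum_{w\sim o}y_{w\to o},\qquad y_{v\to u}=t_0\sum_{w\sim v,\,w\ne u}y_{w\to v}.$$

Iterating, for j ≥ 2 we obtain

$$(1-t_0^2)\,y_o=t_0^j\sum_{w\in S_j}y_w-t_0^{j+1}\sum_{v\in S_{j-1}}(\deg v-1)\,y_v .$$

Let g be an odd local function of radius R, and put X_j = t₀^jΣ_{v∈S_j}g_v. Multiplying by g_o and applying mass transport gives

$$(1-t_0^2)\langle y,g\rangle=\mathrm E\Big[y_o\big(X_j-t_0^2(\deg o-1)X_{j-1}\big)\Big]. \tag{8}$$

Group the terms of Σ_{v∈S_j}g_v by their ancestor w ∈ S_{j−R}. Each group is an odd function of the labeled subtree T_w. Given the first j−R generations, the groups are independent, have bounded variance, and have mean σ_w times a constant. Moreover,

$$t_0^{2j}\,\mathrm E\big[(1+\deg o)^2\,|S_{j-R}|\big]=O(\lambda^{-j}),$$

and the same bound controls the increments of the martingale that defines Z. Hence (1+deg o)(X_j − c(g)Z) → 0 in ℋ for some constant c(g).

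Letting j → ∞ in (8), we find that ⟨y,g⟩ equals c(g) times a number that depends only on y. Odd local functions are dense among odd functions, so the solutions are proportional. □

**Claim 6.** *Almost surely, the closed span of {Z_v : v ∈ T} is ℒ(T).*

*Proof.* Call this span 𝒮(T). It is contained in ℒ(T). By (7) and the identities preceding it, 𝒮(T) is also the closed span of the limits Z of all the subtrees T_w. Thus 𝒮(T) = Σ_{w∼o}𝒮(T_w). By (3), the numbers C'_v = cond(𝒮(T_v)) satisfy the recursion (1), and C'_v ≤ C_v < ∞. We show that C' = C. (See [13] for a related uniqueness theorem.)

When C_v > 0, put ρ_v = 1 − C'_v/C_v ∈ [0,1]. The recursion gives

$$\rho_v=\sum_{w}\frac{\Gamma(C_w)}{C_v}\cdot\frac{\rho_w}{1+(1-\theta^2)C'_w},$$

where w ranges over the children with C_w > 0. The weights Γ(C_w)/C_v sum to one. If ρ_o > 0, repeatedly choosing the child with the largest second factor gives a ray v₁, v₂, … with

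$$\rho_o\le\prod_i\big(1+(1-\theta^2)C'_{v_i}\big)^{-1}.$$

Then C'_{v_i} → 0 along this ray.

Almost surely there is no such ray. Indeed, Pr(C' = 0) is a fixed point of x ↦ e^{d(x−1)}, and it is less than one because ⟨Z,σ_o⟩ = 1. So it is the extinction probability of T, which is less than 1/d. Choose δ > 0 with d·Pr(C' < δ) < 1.

Consider a path going down from the root. By the Mecke formula for Poisson offspring, the children off the path contribute to the values C' along it independent amounts, each distributed as C'. So the expected number of paths of length j on which C' < δ is at most (d·Pr(C' < δ))^j, which tends to zero. The same holds for paths starting at any other vertex.

Thus C' = C, and the projections of σ_o on 𝒮(T) ⊂ ℒ(T) have the same norm. Hence ξ_o ∈ 𝒮(T), and by mass transport ξ_v ∈ 𝒮(T) for every v. The ξ_v are the projections of all the labels on ℒ(T), so they span ℒ(T). □

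Now we can prove Lemma 3.4. Let y ∈ ℋ be orthogonal to 𝒦. By Claim 5, E Σ_v L_{ov} y_o Z_v = 0 for all L ∈ 𝒜. Any bounded local function of (T,o,v), restricted to dist(o,v) ≤ j and |B_{2j}(o)| ≤ Δ, defines such an L. It follows that a.s. E_T[y_oZ_v] = 0 for all v. By Claim 6, y is orthogonal to ℒ. Therefore ℒ ⊂ 𝒦.

Given φ ∈ ℒ, first choose L ∈ 𝒜 with Lχ close to φ. Then choose a polynomial π close to the function f of Claim 4. The matrix M = L π(H̃) Lᵀ has the required property. □

## 4 Concluding Remarks

At constant degree, the two phases of [19] do different work. With the best matrices, the spectral phase approaches the best linear belief ξ, and it cannot go further. The thresholded phase cannot make up the difference in a bounded number of rounds of bounded width, whereas sufficiently many rounds of belief propagation approach the optimum [9].

The optimal belief satisfies a simple equation. From E_Tσ_uσ_v = θ^{dist(u,v)}, one checks that (H(θ)σ)_o is orthogonal to every σ_v with v ≠ o. Projecting on ℒ(T) gives H(θ)ξ = 0. This is the Bethe Hessian at the parameter proposed on heuristic grounds in [5], and Theorem 2.1 shows that no spectral method has a larger overlap than this null vector.

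We have not proved that a single eigenvector of H(θ) on the finite graph realizes ξ. We also leave open the rate at which the gap of Theorem 2.2 decays with the depth.

## References

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, *Ann. Statist.* 48, 2020.

[2] D. Aldous and R. Lyons, Processes on unimodular random networks, *Electron. J. Probab.* 12, 2007.

[3] C. Bordenave, M. Lelarge, and L. Massoulié, Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs, *Ann. Probab.* 46, 2018; arXiv:1501.06087.

[4] A. Coja-Oghlan, A spectral heuristic for bisecting random graphs, *Random Struct. Algorithms* 29, 2006.

[5] L. Dall'Amico, R. Couillet, and N. Tremblay, Revisiting the Bethe-Hessian: improved community detection in sparse heterogeneous graphs, in *Proc. NeurIPS*, 2019.

[6] S. Dhara, J. Gaudio, E. Mossel, and C. Sandon, Spectral recovery of binary censored block models, arXiv:2107.06338.

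[7] D. Dong and T. McKenzie, Bethe Hessian recovery through the Kesten–Stigum regime, arXiv:2610.41802.

[8] W. Evans, C. Kenyon, Y. Peres, and L. Schulman, Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* 10, 2000.

[9] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer, Optimal robust community detection, arXiv:2611.25157.

[10] H. Kesten and B. Stigum, Additional limit theorems for indecomposable multidimensional Galton–Watson processes, *Ann. Math. Statist.* 37, 1966.

[11] I. Kremer, N. Nisan, and D. Ron, On randomized one-round communication complexity, *Comput. Complexity* 8, 1999.

[12] F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová, and P. Zhang, Spectral redemption in clustering sparse networks, *Proc. Natl. Acad. Sci. USA* 110, 2013.

[13] R. Lyons, R. Pemantle, and Y. Peres, Unsolved problems concerning random walks on trees, in *Classical and Modern Branching Processes*, Springer, 1997.

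[14] S. Mohanty, P. Raghavendra, and D. X. Wu, Robust recovery for stochastic block models, simplified and generalized, in *Proc. STOC*, 2024.

[15] E. Mossel, J. Neeman, and A. Sly, Belief propagation, robust reconstruction and optimal recovery of block models, *Ann. Appl. Probab.* 26, 2016.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] V. V. Petrov, *Limit Theorems of Probability Theory*, Oxford University Press, 1995.

[18] A. Saade, F. Krzakala, and L. Zdeborová, Spectral clustering of graphs with the Bethe Hessian, in *Proc. NIPS*, 2014.

[19] M. Yamamoto and O. Watanabe, Belief propagation and spectral methods, Research Report C-248, Tokyo Institute of Technology, 2007.

[20] Q. Yu and Y. Polyanskiy, Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, arXiv:2211.15242.

[21] A. Y. Zhang, Fundamental limits of spectral clustering in stochastic block models, arXiv:2301.09289.

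## Appendix: The Overlap Bound for a Wider Class of Matrices

Here σ is a uniformly random bisection, so that vertex names carry no information, and |·| is the Euclidean norm. By standard first moment bounds (see [3]), there is c₀ = c₀(d) > 0 such that **whp** every ball of radius at most 2c₀ log N has at most N^{1/3} vertices and at most one cycle. We call such a ball *good*.

**Proposition A.1.** *Let R ≤ c₀ log N. Let P = P(G) be a real matrix whose rows are indexed by V and whose columns are divided into groups indexed by V. Suppose that the columns of group v are supported on B_R(v) and are determined by this unlabeled ball, and that E‖P‖²_F = o(N). Then for every ε > 0, **whp** all vectors y satisfy*

$$|\sigma\cdot Py|\le\sqrt N\,\big((\sqrt q+\varepsilon)\,|Py|+\varepsilon\,|y|\big).$$

So every ψ = Py with |y| = O(|ψ|) has, after normalization, squared overlap at most q + o(1). We give two examples.

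- Let ψ be an eigenvector, with real eigenvalue of modulus at least 1, of a matrix M that need not be symmetric or bounded. The bound applies if some power P = M^j satisfies the hypotheses.
- Let M ∈ 𝒜 be symmetric with o(N) eigenvalues in I **whp**. The bound applies to the span of the eigenvectors with eigenvalues in I₀. Take P = π_N(M), where the polynomials π_N converge slowly to a continuous function supported in I and equal to 1 on I₀.

*Proof.* Put h_u = σ_u − ξ^{(j)}_u if B_{2j}(u) is a tree with at most Δ vertices, and h_u = 0 otherwise. This is a local function. For large constants j and Δ, (4) gives ‖σ−h‖_N ≤ √q + ε **whp**. Since

$$\sigma\cdot Py=(\sigma-h)\cdot Py+(P^{\mathsf T}h)\cdot y,$$

it suffices to show that |Pᵀh|²/N → 0 in probability.

Fix v, and condition on the unlabeled ball B_{R+2j}(v), assumed good. Consider the conditional probability of a labeling of this ball. The prior and the absent edges contribute factors that are independent of the labeling up to 1 + O(N^{−1/3}). Each edge uw contributes a factor proportional to 1 + θσ_uσ_w. So the conditional law of the labels is at most a constant times the tree law on a spanning tree of the ball, which is obtained by deleting at most one edge.

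Among the vertices u ∈ B_R(v) at which h_u is not set to zero, at most Δ have the deleted edge inside B_j(u). For the others, under the tree law, h_u is orthogonal to 1 and to the labels at distance j from u. As in Claim 1, two such variables are uncorrelated when their vertices are more than 2j apart.

Hence each column z of group v satisfies

$$\mathrm E\big[(z\cdot h)^2\ \big|\ B_{R+2j}(v)\big]=O(|z|^2),$$

with a constant that depends only on θ, j and Δ. Summing over all columns, the expectation of |Pᵀh|² on the event that all balls are good is O(E‖P‖²_F) = o(N). Markov's inequality completes the proof. □
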